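\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,textwidth=165mm,textheight=250mm]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\RK}{\mathrm{RK}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}
\title{A computational barrier for universal sensing\\ of geometrically correlated signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of sensors that each send a few linear measurements of a sparse signal to a joint decoder. Each support consists of a static background and an unknown translate of one unknown pattern. Ideally the measurements are universal (chosen without knowledge of the dictionary), the decoder runs in polynomial time, and the supports are found from fewer measurements than independent decoding needs. We prove that these three goals are incompatible, assuming the partite hypergraph planted clique conjecture. The result covers all nonadaptive linear designs, with any correlation between sensors. For signals of length about $N$ and sparsity $N^{\gamma+o(1)}$, and for networks of up to about $N^{1/2-2\gamma}$ sensors, no efficient universal scheme saves even a constant fraction of the measurements. If either universality or efficiency is dropped, polylogarithmically many measurements at each of $N^{\gamma}$ sensors suffice. For independent Gaussian matrices we show that efficient joint decoding becomes possible at $N^{1\pm O(\gamma)}$ sensors, and not earlier.
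\end{abstract}

\section{Introduction}\label{sec:intro}

Random measurements are attractive in Compressed Sensing \cite{Donoho06,CandesTao06} largely because they are \emph{universal}: a sensor does not need to know the dictionary in which its signal is sparse. Distributed compressed sensing \cite{Baron09} keeps this property and adds a gain from correlation. When the signals share their support, a simple decoder finds it from as little as one Gaussian measurement per sensor, given enough sensors \cite{Baron09,Ramesh21}. Cameras and seismometers, however, see displaced versions of a scene. Fawzi, To\v{s}i\'c and Frossard \cite{FTF11} therefore let the supports differ by unknown transformations. They analyse a Joint Thresholding (JT) decoder that tries all combinations of transformations, which takes time exponential in the number of sensors. They also propose a fast greedy variant, which does well in their experiments but has no guarantee. This leaves the question of whether the gain from geometric correlation can be obtained in polynomial time.

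We show that it cannot when the measurements are universal, assuming a planted clique conjecture of Brennan and Bresler \cite{BB20}. The obstacle is not specific to greedy search or to Gaussian matrices. For \emph{every} way of choosing the sensing matrices without the dictionary, and every polynomial-time decoder, a polynomially large network needs asymptotically as many measurements per sensor as a single sensor does. We complement this with three unconditional results. Exhaustive JT needs only polylogarithmically many Gaussian measurements per sensor. So does a fast decoder, if the sensors know the dictionary. Finally, Gaussian measurements can be decoded efficiently once the number of sensors somewhat exceeds the number of candidate translations, which nearly matches our lower bound for these matrices.

Several earlier works are related. Spatial coupling \cite{Krzakala12,DJM13} uses a design adapted to the dictionary to improve on message passing with i.i.d.\ matrices, by a constant factor at fixed sparsity rate. Our separation is exponential and concerns all efficient decoders. Estimating a signal from shifted noisy copies, without compression, is known as multi-reference alignment. Its sample complexity is studied in \cite{Perry19,RBO21}, and \cite{BMS22} gives numerical evidence that sparse instances are hard. Our proof belongs to the line of reductions from planted clique in \cite{BR13,MaWu15,BBH18}, and we use the rejection kernels of \cite{BBH18}. The closest reductions are those for mixtures of sparse regressions and related models \cite{BB20,LBP25}. As in \cite{BB20}, we must create negative correlations among hidden coordinates. There this is done by inverting a Wishart matrix, whereas we generate the columns one at a time. Hiding a clique among concatenated candidate blocks is familiar from the worst-case hardness of motif search \cite{FGN06}.

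\section{Problem formulation}\label{sec:problem}

We use a special case of the model of \cite{FTF11}, so our lower bounds apply to that model too. The dictionary is an orthogonal matrix $\Phi$ of size $K=N+B$. It has $N$ \emph{moving} atoms, indexed by the cyclic group $\Z_N$, and $B$ \emph{static} atoms, indexed by a known set $\cB$. A transformation translates the moving atoms and fixes the static ones, as a change of viewpoint displaces a near object in front of a distant background. Sensor $j\in\{1,\dots,J\}$ sends the noiseless measurements
\begin{equation}\label{eq:model}
s_j=A_jy_j\in\R^M,\qquad y_j=\Phi c_j .
\end{equation}
The vector $c_j$ is supported on $\Delta_j\cup\cB$, where $\Delta_j=\Delta+g_j$. The pattern $\Delta\subset\Z_N$ has $S\ge40$ elements. The pattern, the translations $g_j\in\Z_N$ and the coefficients are all unknown.

Let $\lambda(g)=|\Delta\cap(\Delta+g)|$. For a given $\kappa\ge1$, we call the signals \emph{admissible} if the following conditions hold.
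\begin{itemize}
\item[(A1)] The entries of $c_j$ lie in $[1,2]$ on $\Delta_j$ and are at least $1$ on $\cB$, and $\|c_j\|^2\le\kappa S$.
\item[(A2)] $\Delta$ lies in an arc of fewer than $N/2$ points, and $\sum_{g\ne0}\lambda(g)(\lambda(g)-1)\le S^2/100$.
\end{itemize}
Condition (A1) implies both assumptions of \cite{FTF11}, with any thresholding margin $\eta<(\kappa S)^{-1/2}$. Condition (A2) says that the pattern does not resemble its own translates. It implies
\begin{equation}\label{eq:overlap}
\max_{g\ne0}\lambda(g)\le S/8,\qquad \sum_{g}\lambda(g)^2\le3S^2 .
\end{equation}

A \emph{scheme} consists of two randomized algorithms. The \emph{designer} outputs matrices $A_1,\dots,A_J\in\R^{M\times K}$, with an arbitrary joint law. The \emph{decoder} receives $\Phi$, the $A_j$, the $s_j$ and the designer's random choices, and outputs sets $\widehat\Delta_j\subset\Z_N$ of size $S$. The scheme is \emph{universal} if the designer knows the dimensions but not $\Phi$. It is \emph{efficient} if both algorithms run in time polynomial in $N$ and $J$. As is customary for reductions between Gaussian models, we work with exact real linear algebra and Gaussian sampling. Following the analysis in \cite{FTF11}, the goal is to recover the supports $\Delta_j$.

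A vector or matrix is called \emph{standard} if its entries are i.i.d.\ $\cN(0,1)$. We write $\one_\Delta$ for the indicator vector of $\Delta$, and $\|\cdot\|$ for the Euclidean or operator norm. Distances between laws are in total variation. A quantity is \emph{negligible} if it decays faster than every power of $N$.

\section{Block sampling algorithm}\label{sec:algo}

We will convert a planted clique instance into an instance of Eq.~(\ref{eq:model}). The matrix $A_j\Phi$ is assembled from many blocks of $n$ consecutive columns. One block per sensor, whose identity is hidden by the clique, contains $\Delta_j$. This section describes how a single block is generated. Let
\begin{equation}\label{eq:params}
m=\lceil S\log S\rceil,\qquad n=Sm,\qquad \sigma^2=S\log^4N,\qquad V_t=\sigma^2+S-t+1 .
\end{equation}
We divide the \emph{window} $\{0,\dots,n-1\}$ into $S$ consecutive \emph{cells} of length $m$, and denote by $t(i)\in\{1,\dots,S\}$ the cell of position $i$. The hidden pattern $\Delta$ has one position in each cell.

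The sampling is done backwards: we first draw a measurement vector $u\in\R^M$ and then a matrix that explains it. An empty block should be a standard $M\times n$ matrix $H$. The block containing the pattern should have the law $\mathcal{G}_{\Delta,u}$ of a standard $H$ conditioned on
\begin{equation}\label{eq:noisy}
H\one_\Delta+\sigma z=u,
\end{equation}
where $z$ is standard and independent of $H$. The term $\sigma z$ will later be produced by the static atoms.

It is not enough to shift the columns in $\Delta$ towards $u$, because conditioning also makes them negatively correlated. Let $i\in\Delta$ lie in cell $t$, and let $x$ be the sum of the earlier columns in $\Delta$. Then $u-x$ is the sum of $\sigma z$ and of $S-t+1$ independent standard vectors, one of which is the column $h_i$. Given $u$ and all earlier columns, we therefore have
\begin{equation}\label{eq:cond}
h_i\sim\cN\Big(\frac{u-x}{V_t},\ \Big(1-\frac1{V_t}\Big)I\Big)\quad\text{if } i\in\Delta,\qquad h_i\sim\cN(0,I)\quad\text{if } i\notin\Delta .
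\end{equation}

The sampler does not know $\Delta$. It only sees bits that equal $1$ on the clique and are uniform elsewhere. We convert them with a rejection kernel \cite{BBH18}. Let $P$ and $Q$ be Gaussian laws and let $\Lambda=dP/dQ$. On the bit $b=1$, $\RK(b;P,Q)$ returns a sample of $P$. On $b=0$, it draws $x\sim Q$ and returns it with probability $(1-\Lambda(x)/2)_+$, and otherwise tries again. After $N$ failed attempts it returns $0$. When $\Lambda$ rarely exceeds $2$, a uniform bit is mapped to a law close to $Q$. The sampler is given in Algorithm~\ref{alg:block}.

\begin{algorithm}[ht]
\caption{Block sampling}\label{alg:block}
\begin{algorithmic}
\REQUIRE vector $u\in\R^M$, bits $b_i$ for all positions $i$, bits $b_{ii'}$ for all $i,i'$ with $t(i')<t(i)$
\ENSURE matrix $H=[h_0|\dots|h_{n-1}]$
\STATE For $i=0,\dots,n-1$, with $t=t(i)$ and with fresh randomness in every step:
\STATE \hspace{2mm}$\mathbf{1.}$ Let $X$ be the matrix of the columns $h_{i'}$ with $t(i')<t$.
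\STATE \hspace{2mm}$\mathbf{2.}$ Let $w$ be the vector with entries $w_{i'}=\RK\big(b_{ii'};\ \cN(1,\log^2N),\ \cN(0,\log^2N)\big)$.
\STATE \hspace{2mm}$\mathbf{3.}$ Let $v=\RK\big(b_i;\ \cN(u/V_t,(\frac12-\frac1{V_t})I),\ \cN(0,\frac12I)\big)$.
\STATE \hspace{2mm}$\mathbf{4.}$ Let $\Sigma=\frac12I-V_t^{-2}(\log N)^2XX^\T$. If $\Sigma$ is not positive semidefinite, stop and return $H=0$.
\STATE \hspace{2mm}$\mathbf{5.}$ Draw a standard vector $z'$ and set $h_i=v-Xw/V_t+\Sigma^{1/2}z'$.
\end{algorithmic}
\end{algorithm}

The vector $Xw$ is a very noisy estimate of $x$ when $i\in\Delta$, and of $0$ otherwise. Its error is Gaussian with a covariance that the sampler knows. Step 5 adds the complementary covariance, so the estimation error becomes part of the randomness that $h_i$ must have anyway.

\section{Theoretical analysis}\label{sec:bounds}

Our complexity assumption is the following. Take $km$ vertices, divided into $k$ known parts of size $m$. Under $\mathsf H_0$, every set of $r$ vertices is a hyperedge independently with probability $1/2$. Under $\mathsf H_1$, one vertex is also chosen uniformly in each part, and all $r$-subsets of these $k$ vertices are made hyperedges.
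\begin{itemize}
\item \textbf{Conjecture $\mathrm{PC}_r$} \cite[Conjecture 2.3]{BB20}. Let $k\to\infty$ and $m/k\to\infty$, with $m$ polynomial in $k$. For every randomized polynomial-time test, the difference between its acceptance probabilities under $\mathsf H_1$ and $\mathsf H_0$ tends to $0$.
\end{itemize}
The condition $m/k\to\infty$ says that the clique is much smaller than the square root of the number of vertices. In \cite{BB20} these statements are called the $k$-PC conjecture ($r=2$) and the $k$-HPC$^r$ conjecture ($r\ge3$).

In the rest of this section $S=\lceil N^\gamma\rceil$ for a fixed $\gamma\in(0,1/4)$, and $N\to\infty$. The reduction rests on the accuracy of the block sampler.

\begin{lem}\label{lem:block}
Let $M\le S\log^2N$ and $\|u\|^2\le8\sigma^2S\log^2N$.
\begin{enumerate}
\item If all input bits are independent and uniform, the output of Algorithm~\ref{alg:block} is within negligible distance of a standard matrix.
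\item Let $\Delta$ have one position per cell. If $b_i=b_{ii'}=1$ for $i,i'\in\Delta$ and the other bits are independent and uniform, the output is within negligible distance of $\mathcal G_{\Delta,u}$.
\end{enumerate}
Both bounds are uniform in $M$, $u$ and $\Delta$.
\end{lem}
We prove the lemma in Appendix A. We can now state the main result.

\begin{thm}[Failure of efficient universal schemes]\label{thm:main}
Assume $\mathrm{PC}_r$ for all $r\ge3$. Fix $\varepsilon\in(0,1)$ and let
\[
\kappa=\log^7N,\qquad S\le B\le S\log^6N,\qquad M\le\min\{(1-\varepsilon)B,\ S\log^2N\}.
\]
Consider either of the following settings:
\begin{itemize}
\item[(a)] any efficient universal scheme, a uniformly random orthogonal $\Phi$, and $J\le\sqrt N/S^2$;
\item[(b)] independent standard matrices $A_j$, any efficient decoder, $\Phi=I$, and $J\le N/S^3$.
\end{itemize}
There is a distribution on $(c_1,\dots,c_J)$, not depending on the scheme and admissible with probability $1-o(1)$, with the following property. If $(c_j)$, $\Phi$ and $(A_j)$ are drawn independently, then
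\begin{equation}\label{eq:main}
\Prob\Big(\max_j|\widehat\Delta_j\cap\Delta_j|\ge\sqrt S\log N\Big)\longrightarrow0 .
\end{equation}
\end{thm}
The proof is in Appendix B.

The decoder thus finds a vanishing fraction of the moving atoms at every sensor. Part (a) allows the designer to use sparse or structured matrices, to share rows between sensors, or to correlate them in any other way. Part (b) applies in particular to the greedy algorithm of \cite{FTF11}. The small loss observed there with nine candidate translations per sensor cannot persist when the translations are unrestricted.

In the hard distribution, the moving coefficients equal $1$ and the static ones are $1+O((S\log^5N/B)^{1/2})$ with high probability. For $B=\lfloor S\log^6N\rfloor$ all nonzero coefficients are therefore $1+o(1)$, so the hardness does not come from a large dynamic range. A smaller background gives a sharp threshold.

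\begin{cor}[Universality, efficiency and joint gain]\label{cor:tri}
Assume $\mathrm{PC}_r$ for all $r\ge3$. Let $\gamma<1/6$, $\kappa=\log^7N$, $B=\lfloor S\log^2N\rfloor$ and $S\le J\le\sqrt N/S^2$. Consider the least $M$ for which all supports can be recovered with probability $1-o(1)$, for every $\Phi$ and all admissible signals. This number is
\begin{enumerate}
\item $(1+o(1))B=N^{\gamma+o(1)}$ for efficient universal schemes, and independent decoding attains it;
\item $O(\log^8N)$ for universal schemes with unlimited decoding time;
\item $O(\log^8N)$ for efficient schemes whose designer knows $\Phi$.
\end{enumerate}
\end{cor}
\begin{proof}
The lower bound in 1 is Theorem~\ref{thm:main}(a). For the upper bound, take standard matrices with $M=B+O(S\log N)$, and project $s_j$ orthogonally to the static columns of $A_j\Phi$. This leaves $M-B$ Gaussian measurements of an $S$-sparse vector, which basis pursuit recovers \cite{Donoho06,CandesTao06}. Statements 2 and 3 follow from Propositions~\ref{prop:jt} and~\ref{prop:fourier} below.
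\end{proof}

The same incompatibility follows from the conjecture for ordinary graphs, with a polynomial instead of an exponential separation.

\begin{thm}[Graph version]\label{thm:graph}
Assume only $\mathrm{PC}_2$. Fix $\gamma<1/8$ and $\varepsilon\in(0,1)$, and let $J=S$, $B=S^3$, $\kappa=S^2\log^4N$ and $M\le(1-\varepsilon)B$. Then the conclusion of Theorem~\ref{thm:main} holds for every efficient universal scheme and a uniformly random orthogonal $\Phi$.
\end{thm}
This is also proved in Appendix B. Here independent decoding again uses $(1+o(1))B$ measurements, while Propositions~\ref{prop:jt} and~\ref{prop:fourier} use $O(B^{2/3}\log^5N)$.

\section{Achievability results}\label{sec:upper}

The results of this section are unconditional. They hold for every $\kappa\ge1$, every $\Phi$ and all admissible signals, and they are proved in Appendix C.

\subsection{Exhaustive JT}
In our setting, the JT decoder of \cite{FTF11} maximizes the score
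\begin{equation}\label{eq:score}
\Psi(\Gamma,f)=\sum_{j=1}^J s_j\cdot A_j\Phi\one_{\Gamma+f_j}
\end{equation}
over all sets $\Gamma\subset\Z_N$ of size $S$ and all $f\in\Z_N^J$, and returns $\widehat\Delta_j=\Gamma+f_j$.

\begin{prop}\label{prop:jt}
Let the $A_j$ be independent and standard. If $M\ge256\,\kappa\log(NJ)$ and $MJ\ge96\,\kappa S\log N$, then JT recovers all supports with probability $1-O(1/N)$. If the differences $g_j-g_1$ are known, the second condition suffices and the maximization takes polynomial time.
\end{prop}
With $N^{J-1}$ candidate vectors of translations, the bound in \cite{FTF11} asks for $M$ of order $\eta^{-2}\log N\ge\kappa S\log N$, however large $J$ is. For $J\ge S$ polynomial in $N$, Proposition~\ref{prop:jt} removes the factor $S$. Its second statement shows that the barrier of Theorem~\ref{thm:main} is caused by the unknown translations.

\subsection{Sensors that know the dictionary}
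Shifts can be estimated from a few common Fourier coefficients \cite{Ohlsson14}. A designer who knows $\Phi$ can measure Fourier coefficients of the moving part of $c_j$. The decoder then aligns the sensors before it looks for the pattern.

\begin{prop}\label{prop:fourier}
There is an efficient scheme, whose designer knows $\Phi$, that recovers all supports with probability $1-O(1/N)$ from $M=O\big(\log(NJ)+\kappa S\log N/J\big)$ measurements per sensor.
\end{prop}

\subsection{Very large networks}
With enough sensors, the pattern can be read from translation-invariant statistics of order three, as in multi-reference alignment \cite{Perry19}.

\begin{prop}\label{prop:moments}
There is an absolute constant $C$ with the following property. Let the $A_j$ be independent and standard. If $J\ge CN(\kappa S)^3\log^6N$ and $M\ge256\,\kappa\log(NJ)$, then an efficient decoder recovers all supports with probability $1-O(1/N)$.
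\end{prop}
For the parameters of Theorem~\ref{thm:main} and $M\ge\log^9N$, efficient decoding of Gaussian measurements therefore fails with $N/S^3$ sensors and succeeds with $NS^4$ sensors. Exhaustive JT needs only $O(1+(S/M)\log^8N)$ sensors.

\section{Conclusion}\label{sec:conclusion}

Under the partite planted clique conjectures, universal measurements do not let an efficient decoder profit from an unknown geometric correlation, even in polynomially large networks. The information is present in the measurements, and a few rows adapted to the dictionary make it accessible. Two limitations of our lower bounds remain. They use a static background that carries more energy than the moving pattern, by a polylogarithmic factor in Theorem~\ref{thm:main}, and we do not know how to remove it. Also, for general universal designs the bound stops near $\sqrt N$ sensors, and it is open whether some correlated design can be decoded efficiently with far fewer than $N$ sensors.

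\section*{Appendix A: Proof of Lemma \ref{lem:block}}

We use the following fact \cite{DS01}. For $M\le n$, the singular values of a standard $M\times n$ matrix satisfy
\begin{equation}\label{eq:sv}
\sqrt n-\sqrt M-a\le\sigma_{\min}\le\sigma_{\max}\le\sqrt n+\sqrt M+a
\end{equation}
with probability at least $1-2\exp(-a^2/2)$. The proof has three steps.

\begin{enumerate}
\item \emph{The kernels are accurate.} Identify laws with their densities, and let $\delta=\int(P-2Q)_+\le P(\Lambda>2)$. On the bit $0$, each attempt succeeds with probability $\frac12\int(2Q-P)_+=(1+\delta)/2$. If the number of attempts were unlimited, a uniform bit would give the density
\[
\frac P2+\frac{(2Q-P)_+}{2(1+\delta)}\ \ge\ \frac{Q}{1+\delta}.
\]
The output on a uniform bit is thus within $P(\Lambda>2)+2^{-N}$ of $Q$.

In Step 2 of the algorithm, $\log\Lambda$ is Gaussian under $P$, with mean $1/(2\log^2N)$ and variance $1/\log^2N$. In Step 3, put $\mu=u/V_t$ and $\rho=2/V_t$, and write a sample of $P$ as $\mu+\sqrt{(1-\rho)/2}\,z$ with $z$ standard. Then
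\[
\log\Lambda=-\frac M2\log(1-\rho)-\frac\rho2\|z\|^2+\|\mu\|^2+\sqrt{2(1-\rho)}\,\mu\cdot z\ \le\ M\rho+\|\mu\|^2+\sqrt2\,|\mu\cdot z| .
\]
The hypotheses give $M\rho\le2/\log^2N$ and $\|\mu\|^2\le8/\log^2N$. In both cases $P(\Lambda>2)\le\exp(-c\log^2N)$ for a constant $c>0$ and large $N$. There are at most $n^2$ calls, on independent bits. At negligible cost we may therefore assume that every uniform bit produces an exact sample of $Q$.

\item \emph{The conditional laws are correct.} Put $\Delta=\varnothing$ in case 1 of the lemma. Condition on $h_0,\dots,h_{i-1}$ and suppose that the algorithm does not stop. The vectors $v$, $w$ and $z'$ are independent and Gaussian, and $-Xw/V_t+\Sigma^{1/2}z'$ has covariance
\[
V_t^{-2}(\log N)^2XX^\T+\Sigma=\tfrac12I .
\]
If $i\notin\Delta$, then $\E w=0$ and $v\sim\cN(0,\frac12I)$, so $h_i\sim\cN(0,I)$. If $i\in\Delta$, then $X\,\E w$ is the sum $x$ of the earlier columns in $\Delta$. Hence $h_i$ has mean $(u-x)/V_t$ and covariance $(1-1/V_t)I$. These are the laws in Eq.~(\ref{eq:cond}). We can thus couple the output with a matrix $H^*$ of the target law, so that their columns agree until the algorithm stops.

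\item \emph{Stopping is unlikely.} If the algorithm stops, then $\|H^*\|^2\ge\|X\|^2>\sigma^4/(2\log^2N)=\frac12S^2\log^6N$. By the formula for Gaussian conditioning, $H^*$ has the law of
\[
H_0\big(I-\one_\Delta\one_\Delta^\T/V_1\big)+(u-\sigma z_0)\one_\Delta^\T/V_1 ,
\]
with $H_0$ and $z_0$ independent and standard. Except with negligible probability, $\|H_0\|\le3\sqrt n$ by Eq.~(\ref{eq:sv}), and $\|z_0\|\le2\sqrt S\log N$. The second term then has norm at most $5S\log N/\sigma\le\sqrt n$. So $\|H^*\|^2\le16n\le32S^2\log N$, which is below the stopping level for large $N$. \qed
\end{enumerate}

\section*{Appendix B: Proofs of Theorems \ref{thm:main} and \ref{thm:graph}}

We first prove Theorem~\ref{thm:main}. In case (a), let $q$ be the largest integer with $(2q+2)\gamma<1$. In case (b), let $q$ be the largest integer with $(q+2)\gamma<1$. In both cases $q\ge1$, and the maximality of $q$ gives $J\le S^q$. With $L=m^q$, we have
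\begin{equation}\label{eq:room}
JLn=o(N)\ \text{ and }\ (JM)^2=o(N)\quad\text{in case (a)},\qquad Ln=o(N)\quad\text{in case (b)}.
\end{equation}
We build a test for hypergraphs with $r=q+2$ and with $k=(q+1)S+1$ parts of size $m$. Note that $m/k\to\infty$. The proof has six steps.

\begin{enumerate}
\item \emph{Layout.} Identify $S$ of the parts with the cells of the window. Name $qS$ further parts $U_{p,a}$, for $1\le p\le q$ and $1\le a\le S$, and call the last part $U_0$. Give each sensor $j$ its own tuple $(a_1,\dots,a_q)\in\{1,\dots,S\}^q$. A \emph{label} of this sensor is a set $\ell$ of $q$ vertices, one from each of $U_{1,a_1},\dots,U_{q,a_q}$. Each sensor has $L$ labels, and different sensors have no label in common.

Assign to each label a fixed arc $o_\ell+\{0,\dots,n-1\}$ of $\Z_N$. In case (a) all the arcs are disjoint. In case (b) the arcs of any one sensor are disjoint. Both are possible by Eq.~(\ref{eq:room}).

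Under $\mathsf H_1$, the clique meets the window in a set $\Delta$ with one uniform position per cell. It contains exactly one label $\ell_j$ of each sensor. We set $g_j=o_{\ell_j}$ and $\Delta_j=\Delta+g_j$.

\item \emph{The signal distribution.} Let $\tau=8\sigma/(\varepsilon\sqrt B)$ and $\beta=1+3\tau\sqrt{\log N}$. Let $c_j$ equal $1$ on $\Delta_j$ and $\beta\one+\tau\xi_j$ on $\cB$, where the $\xi_j$ are independent standard vectors. With probability $1-o(1)$, all static coefficients lie in $[1,1+6\tau\sqrt{\log N}]$. Then $\|c_j\|^2\le S+2B+O(\sigma^2\log N)\le\kappa S$, which gives (A1).

Write $\Delta=\{p_1,\dots,p_S\}$, with $p_t$ in cell $t$. The sum in (A2) counts the quadruples with $t_1\ne t_2$, $(t_1,t_2)\ne(t_3,t_4)$ and $p_{t_1}-p_{t_2}=p_{t_3}-p_{t_4}$. Since $n=o(N)$, this is an equation between integers. It forces $|t_1-t_2-t_3+t_4|\le1$, which leaves at most $3S^3$ quadruples. For each of them the equation is a nontrivial linear constraint, so it has probability at most $1/m$. The sum thus has mean at most $3S^2/\log S$, and (A2) holds with probability $1-o(1)$.

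\item \emph{Sampling the blocks.} The test guesses a vertex $v_0\in U_0$; it will try all $m$ guesses. For each sensor it draws $u_j\sim\cN(0,V_1I)$, which is the law of the left side of Eq.~(\ref{eq:noisy}). The norm condition of Lemma~\ref{lem:block} fails with negligible probability. For each label $\ell$ of sensor $j$, the test runs Algorithm~\ref{alg:block} on $u_j$. It takes for $b_{ii'}$ the indicator of the hyperedge $\ell\cup\{i,i'\}$, and for $b_i$ that of $\ell\cup\{i,v_0\}$. No hyperedge is used twice. Let $H_j$ collect the blocks of sensor $j$, with columns indexed by the corresponding arcs.

In the rest of this step and in steps 4 and 5, we assume $\mathsf H_1$, condition on the clique, and take $v_0$ in the clique. The block $\ell_j$ then falls under case 2 of Lemma~\ref{lem:block}, and all other blocks fall under case 1. The blocks are independent given the $u_j$, and there are polynomially many of them. Up to negligible distance, we therefore have
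\begin{equation}\label{eq:step3}
u_j=H_j\one_{\Delta_j}+\sigma z_j,\qquad\text{with all $H_j$ and $z_j$ independent and standard.}
\end{equation}

\item \emph{Sensing matrices and dictionary.} We construct $\Phi$, the $A_j$, and factorizations $A_j\Phi=R_jF_j$ with $R_j\in\R^{M\times M}$ and $F_j\in\R^{M\times K}$. Let $Y_j$ denote the static columns of $F_j$. Up to distance $o(1)$, the following will hold:
\begin{itemize}
\item[(i)] $\Phi$ and $(A_j)$ have the joint law stated in the theorem, whatever the clique is;
\item[(ii)] $u_j=F_j\one_{\Delta_j}+\sigma z_j$, where the $z_j$ are standard and independent of each other, of all these matrices and of the designer's random choices;
\item[(iii)] $\sigma_{\min}(Y_j)\ge\varepsilon\sqrt B/8$ for all $j$.
\end{itemize}
Since $M\le(1-\varepsilon)B$, we have $\sqrt B-\sqrt M\ge\varepsilon\sqrt B/2$. By Eq.~(\ref{eq:sv}), a standard $M\times B$ matrix thus has $\sigma_{\min}\ge\varepsilon\sqrt B/4$, except with negligible probability. In case (b) it suffices to complete $H_j$ with fresh standard columns to a matrix $A_j=F_j$, and to take $R_j=I$.

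In case (a), the test runs the designer, and we condition on its random choices. Let $D=JM$. Choose a $D$-dimensional subspace of $\R^K$ that contains the rows of all the $A_j$. For each $j$, choose inside it an $M$-dimensional subspace that contains the rows of $A_j$. This gives factorizations
\[
A_j=\sqrt K\,R_jC_j\Pi ,
\]
where $\Pi\in\R^{D\times K}$ and $C_j\in\R^{M\times D}$ have orthonormal rows.

Define $G\in\R^{D\times K}$ column by column. If $i$ lies in an arc of sensor $j$ and $h$ is the corresponding column of $H_j$, let column $i$ of $G$ be $C_j^\T h+(I-C_j^\T C_j)z$, with a fresh standard $z$. The arcs are disjoint, so this is unambiguous. All other columns are fresh and standard. By Eq.~(\ref{eq:step3}), $G$ is standard, it is independent of the $z_j$, and
\[
u_j=C_jG\one_{\Delta_j}+\sigma z_j .
\]

The matrix $O=(GG^\T)^{-1/2}G$ is uniform among the $D\times K$ matrices with orthonormal rows. Append rows to complete $O$ to an orthogonal matrix $\bar O$ uniformly at random, and complete $\Pi$ to an orthogonal matrix $\bar\Pi$ in a fixed way. Then $\Phi=\bar\Pi^\T\bar O$ is uniform on the orthogonal group, whatever the clique and the designer's choices are. This proves (i). Since $\Pi\Phi=O$, we have $A_j\Phi=R_jF_j$ with $F_j=\sqrt K\,C_jO$.

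It remains to compare $F_j$ with $C_jG$. Let $W=\sqrt K\,O-G$. Its singular values are $|\sqrt K-\sigma_i(G)|\le|K-\sigma_i(G)^2|/\sqrt K$, so
\[
\E\|W\|_F^2\le K^{-1}\,\E\|GG^\T-KI\|_F^2=D(D+1).
\]
The law of $W$ is invariant under left and right orthogonal multiplication. Hence $\E(x^\T Wy)^2\le(D+1)/K$ for all unit vectors $x$ and $y$. Put $\delta=D(D+1)/K$, which tends to $0$ by Eq.~(\ref{eq:room}). Summing over the $D$ rows of the matrices $C_j$ gives
\[
\E\sum_j\|C_jW\one_{\Delta_j}\|^2\le S\delta,\qquad \E\sum_j\|(C_jW)_{\cB}\|_F^2\le B\delta ,
\]
where the subscript $\cB$ selects the static columns. The distance between $\cN(\mu,\sigma^2I)$ and $\cN(\mu',\sigma^2I)$ is at most $\|\mu-\mu'\|/\sigma$. Applying this to $(u_1,\dots,u_J)$ given $G$, the first bound yields (ii) at a cost of at most $\sqrt{S\delta}/\sigma=o(1)$. By the second bound and Markov's inequality, with probability $1-o(1)$ every $Y_j$ is within $\varepsilon\sqrt B/8$ in operator norm of the standard matrix $(C_jG)_{\cB}$. This yields (iii).

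\item \emph{Noiseless measurements.} By (iii), the matrix $\tau^2Y_jY_j^\T-\sigma^2I$ is positive semidefinite. The test draws fresh standard vectors $z_j'$ and sets
\[
s_j=R_j\Big(u_j+\beta Y_j\one+\big(\tau^2Y_jY_j^\T-\sigma^2I\big)^{1/2}z_j'\Big).
\]
If the square root does not exist, it sets $s_j=0$. Given the matrices, the vector $\sigma z_j+(\tau^2Y_jY_j^\T-\sigma^2I)^{1/2}z_j'$ is centred Gaussian with covariance $\tau^2Y_jY_j^\T$, like $\tau Y_j\xi_j$. By (ii), the $s_j$ therefore have the joint law of the vectors $R_jF_jc_j=A_j\Phi c_j$. So the clique and the input of the decoder are jointly within distance $o(1)$ of the experiment in the theorem.

\item \emph{The decision.} The test runs the decoder, within its time bound. For every label $\ell$ of every sensor $j$, it forms the set $T$ of window positions $i$ with $o_\ell+i\in\widehat\Delta_j$. Let $Z(T)$ be the number of hyperedges minus the number of non-hyperedges among the $r$-subsets of $T$. The test accepts if $Z(T)\ge S^{r/2}\log N$ for some guess, sensor and label.

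The $r$-subsets of the window were not used in steps 3--5. Under $\mathsf H_0$, given $T$, the variable $Z(T)$ is thus a sum of at most $S^r$ independent signs. By Hoeffding's inequality it reaches the threshold with probability at most $\exp(-\frac12\log^2N)$. Only polynomially many sets are examined, so the acceptance probability is negligible. This remains true if the test tries all the polynomially many allowed values of $(N,B,M,J)$ for the given $S$, so it needs no advice.

Under $\mathsf H_1$, take the correct guess and suppose that $|\widehat\Delta_j\cap\Delta_j|\ge\sqrt S\log N$ for some $j$. For the label $\ell_j$ we then have $|T\cap\Delta|\ge\sqrt S\log N$. At least $(\sqrt S\log N/r)^r\ge2S^{r/2}\log N$ terms of $Z(T)$ are forced to be $+1$. Given the clique and the output of the decoder, the other terms are independent signs, so the test accepts except with negligible probability.

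If the probability in Eq.~(\ref{eq:main}) exceeded a constant $\alpha>0$ for infinitely many $N$, then by step 5 the test would have advantage at least $\alpha-o(1)$ for infinitely many $k$. This contradicts $\mathrm{PC}_r$ and proves Theorem~\ref{thm:main}. \qed
\end{enumerate}

For Theorem~\ref{thm:graph}, take $q=1$, $r=2$, $\sigma^2=B\log^2N$ and $V_1=\sigma^2+S$, with $m$ and $n$ as before. Since $JM\le S^4$ and $\gamma<1/8$, case (a) of Eq.~(\ref{eq:room}) holds. In step 2 we get $\|c_j\|^2=O(B\log^3N)\le\kappa S$. Only step 3 changes. A label is now a single vertex $\ell$. Let $b$ be the indicator of the edge $\{\ell,i\}$, and set column $i$ of the block to
\[
\RK\big(b;\ \cN(u_j/V_1,I),\ \cN(0,I)\big).
\]
Except with negligible probability $\|u_j/V_1\|^2\le4/\log^2N$, so the kernels are accurate by step 1 of Appendix A. The blocks other than $\ell_j$ are then standard. The rows of block $\ell_j$ are independent and Gaussian, with the same means as under $\mathcal G_{\Delta,u_j}$, but with covariance $I$ in place of $I-\one_\Delta\one_\Delta^\T/V_1$. These covariances differ in one eigenvalue, by $S/V_1$. The Kullback--Leibler divergence is thus at most $(S/V_1)^2$ per row, and at most $JM(S/V_1)^2\le\log^{-4}N$ in total. By Pinsker's inequality, Eq.~(\ref{eq:step3}) holds up to distance $o(1)$. Steps 4--6 apply unchanged. \qed

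\section*{Appendix C: Proofs of Propositions \ref{prop:jt}--\ref{prop:moments}}

If the $A_j$ are independent and standard, so are the $A_j\Phi$. Fix sets $\Gamma_j\subset\Z_N$ of size $S$, and let $d_j=|\Delta_j\setminus\Gamma_j|$, $d=\sum_jd_j$ and $v_j=\one_{\Delta_j}-\one_{\Gamma_j}$. We first show that
\begin{equation}\label{eq:pair}
\Prob\Big(\sum_js_j\cdot A_j\Phi v_j\le0\Big)\le\exp\Big(-\frac{Md}{16\kappa S}\Big).
\end{equation}
The sum has one independent term $(a\cdot c_j)(a\cdot v_j)$ for each row $a$ of each $A_j\Phi$. This term has mean $c_j\cdot v_j\ge d_j$. It is distributed as $\alpha_+z_1^2+\alpha_-z_2^2$, where $(z_1,z_2)$ is standard and $\alpha_\pm=(c_j\cdot v_j\pm\|c_j\|\|v_j\|)/2$. We have $\alpha_+^2+\alpha_-^2\le\|c_j\|^2\|v_j\|^2\le2\kappa Sd_j$. Take $\theta=1/(8\kappa S)$, so that $\theta|\alpha_\pm|\le1/4$. Since $\E\exp(x(z_1^2-1))\le\exp(2x^2)$ for $|x|\le1/4$, Chernoff's bound gives $\exp(-\theta Md+4\theta^2\kappa SMd)$, which is Eq.~(\ref{eq:pair}).

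\begin{proof}[Proof of Proposition \ref{prop:jt}]
Consider an incorrect candidate $\Gamma_j=\Gamma+f_j$, and let $j_0$ minimize $d_j$. By translating $\Gamma$ we may assume that $f_{j_0}=g_{j_0}$. Put $n_1=|\Delta\setminus\Gamma|=d_{j_0}$, and let $n_2$ be the number of sensors with $f_j\ne g_j$. For such a sensor, Eq.~(\ref{eq:overlap}) gives $d_j\ge7S/8-n_1$. As $d_j\ge n_1$ too, we get $d_j\ge S/4$. Therefore
\[
d\ge\max\{Jn_1,\ Sn_2/4\}\ge Jn_1/2+Sn_2/8 .
\]
At most $N^{2n_1}(NJ)^{n_2}$ candidates have given values of $(n_1,n_2)$. By Eq.~(\ref{eq:pair}), the error probability is at most
\[
\sum_{(n_1,n_2)\ne(0,0)}N^{2n_1}(NJ)^{n_2}\exp\Big(-\frac{MJn_1}{32\kappa S}-\frac{Mn_2}{128\kappa}\Big)\le\sum_{(n_1,n_2)\ne(0,0)}N^{-n_1-n_2}=O(1/N).
\]
If the differences $g_j-g_1$ are known, we fix $f_j=g_j-g_1$, and only $n_2=0$ occurs. The score is then additive over the elements of $\Gamma$, so it is maximized by keeping the $S$ largest of $N$ numbers.
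\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fourier}]
Let $\zeta=\exp(2\pi\sqrt{-1}/N)$ and $\widehat c_j(\omega)=\sum_{i\in\Z_N}c_j(i)\zeta^{-\omega i}$. Given $\Phi$, this number costs two real linear measurements of $y_j$. For a uniform $\omega\in\Z_N$, the real part of $\widehat c_j(\omega)\overline{\widehat c_1(\omega)}\zeta^{\omega f}$ has mean
\[
\rho_j(f)=\sum_{i\in\Z_N}c_j(i+f)c_1(i).
\]
By the Cauchy--Schwarz inequality, Parseval's identity and Eq.~(\ref{eq:overlap}), its second moment is at most $\max_j\E|\widehat c_j(\omega)|^4\le16\sum_g\lambda(g)^2\le48S^2$. An average over $3072$ independent frequencies thus has error less than $S/4$ with probability at least $3/4$. The median of $O(\log(NJ))$ such averages has error less than $S/4$ for all $j$ and $f$, with probability $1-O(1/N)$. All sensors use the same frequencies.

We have $\rho_j(g_j-g_1)\ge S$, while $\rho_j(f)\le4\cdot S/8=S/2$ for every other $f$. So the largest estimate identifies $g_j-g_1$. Each sensor also takes $\lceil96\kappa S\log N/J\rceil$ independent Gaussian measurements, and the second statement of Proposition~\ref{prop:jt} completes the proof.
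\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
Let $a_j$ be the first row of $A_j\Phi$, so that $a_j\cdot c_j$ is the first entry of $s_j$. For integers $0<l'<l\le N/2$, the decoder computes
\[
\Theta(l,l')=\frac1J\sum_{j=1}^J(a_j\cdot c_j)^3\sum_{i\in\Z_N}a_j(i)\,a_j(i+l')\,a_j(i+l).
\]
By Wick's formula, the $j$th term has mean $6\sum_ic_j(i)c_j(i+l')c_j(i+l)$. Hence $\E\Theta(l,l')\ge6$ if $\Delta$ contains a translate of $\{0,l',l\}$, and $\E\Theta(l,l')=0$ otherwise.

We use Gaussian hypercontractivity \cite{Janson97}: a polynomial $X$ of degree at most $e$ in Gaussian variables satisfies $\|X\|_{L^p}\le(p-1)^{e/2}\|X\|_{L^2}$ for $p\ge2$. The inner sum over $i$ has second moment $O(N)$, and hence fourth moment $O(N^2)$. By the Cauchy--Schwarz inequality and independence, $\Theta(l,l')$ has variance $O((\kappa S)^3N/J)$. It has degree $6$. Taking $p=3\log N$ and $C$ large, Markov's inequality gives $\Prob(|\Theta-\E\Theta|\ge3)\le N^{-3}$. With probability $1-O(1/N)$, the pairs with $\Theta(l,l')>3$ are thus exactly those for which $\Delta$ contains a translate of $\{0,l',l\}$.

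By (A2), some translate of $\Delta$ has least element $0$ and greatest element $l^*<N/2$. The largest $l$ among the detected pairs is $l^*$, and the detected pairs $(l^*,l')$ list the other elements of this translate. The decoder now knows the pattern. For each sensor separately, it selects the translate $\Gamma_j$ that maximizes $s_j\cdot A_j\Phi\one_{\Gamma_j}$. A wrong translate has $d_j\ge7S/8$, so by Eq.~(\ref{eq:pair}) the probability of any error at this stage is at most $NJ\exp(-7M/(128\kappa))\le1/N$.
\end{proof}

\end{document}
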